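\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{On the Extraction of R\'enyi Entropy\\ by Binary Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional R\'enyi entropies are known to polarize. Since they can increase under conditioning, it does not follow that the high-entropy outputs are jointly uniform. We prove that they are, for binary memoryless sources with finite side information and every order $\alpha\in[1,\infty]$. The key result bounds the R\'enyi divergence from uniform of any set of polar outputs by the sum of their sub-channel entropy deficits. With the law of the side information held fixed, each deficit is also nondecreasing in $\alpha$. Hence each such source has a single, efficiently computable ordering of the outputs that gives seedless privacy amplification at the optimal rate for all these orders at once. For any $\beta<1/2$ the divergence is at most $2^{-N^\beta}$, and the gap to the optimal rate is polynomially small in the block length $N$, uniformly in the source and the order. For every $1<\alpha<2$, we show that the key inequality fails for some other invertible linear transformation.
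\end{abstract}

\section{Introduction}

Polarization \cite{arikan09,arikan10} converts a block of weakly random bits into a shorter string that is nearly uniform and nearly independent of any given memoryless side information. This yields privacy amplification of low complexity \cite{abbe,chou}, with uniformity measured by relative entropy or total variation. A R\'enyi divergence of order $\alpha>1$ is a stronger criterion, which also controls rare events. How many outputs of the polar transformation are uniform in this sense, and which ones?

Throughout, $(X^{1:N},Y^{1:N})$ consists of $N=2^n$ independent copies of a source $(X,Y)$, where $X\in\mathbb F_2$ and $Y$ takes finitely many values. We put $U^{1:N}=X^{1:N}\mathbf G_N$, where $\mathbf G_N$ is the matrix of \cite{arikan09}, and $U^{\cA}=(U^i)_{i\in\cA}$. The base of $\log$ is 2. We write $s=\alpha-1$, and define the orders $1$ and $\infty$ by limits.

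\begin{definition}[Leakage \cite{hayashi,hayashitan}]
The leakage of order $\alpha$ of a $k$-bit string $K$ is
\begin{equation}
\Delta_\alpha(K|Y)=\frac1s\log\E\big[(2^kP_{K|Y}(K|Y))^{s}\big].
\end{equation}
Hayashi's conditional entropy is $\bar H_\alpha(K|Y)=k-\Delta_\alpha(K|Y)$.
\end{definition}

The leakage is the R\'enyi divergence between $P_{KY}$ and the law of a uniform key independent of $Y$. Merging values cannot increase $\bar H_\alpha$, so every $k$-bit function of $X^{1:N}$ satisfies
\begin{equation}\label{converse}
\Delta_\alpha(K|Y^{1:N})\ge k-N\bar H_\alpha(X|Y).
\end{equation}
Thus no extractor with vanishing leakage has rate above $\bar H_\alpha(X|Y)$.

\begin{definition}[Sub-channel deficit]
For $i\in[N]$, let
\[
d_\alpha(i)=\Delta_\alpha(U^{1:i}|Y^{1:N})-\Delta_\alpha(U^{1:i-1}|Y^{1:N}).
\]
\end{definition}

Zheng, Liu and Ling \cite{zll} established polarization for the conditional entropy $H_\alpha(X|Y)=H_\alpha(XY)-H_\alpha(Y)$ of \cite{jizba}, where $H_\alpha(X)=-\frac1s\log\sum_xP_X(x)^\alpha$. Hirche \cite{hirche} gave another proof. If $Y$ is uniform, as for a Bernoulli source or a binary symmetric channel (BSC) with uniform input, then
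\begin{equation}\label{zll}
1-d_\alpha(i)=H_\alpha(U^i|Y^{1:N}U^{1:i-1}).
\end{equation}
For general $Y$ and finite $\alpha$, (\ref{zll}) holds when the left side is computed with $P_Y$ replaced by the law proportional to $P_Y^\alpha$. It was observed in \cite{zll} that a sub-channel can be noisy at one order and noiseless at another. Applications, the computation of the entropies and the speed of polarization were left open there.

The obstacle to applications is that an extractor discards some outputs. At order 1, removing them from the conditioning can only raise the entropy of the others. At other orders this principle is false for general distributions \cite{lmw}.

Other approaches reach the optimal rate with randomly chosen hash functions or codes \cite{hayashitan,pbhash,yanling}. For Bernoulli sources, Pathegama and Barg \cite{pb} obtained explicit codes at the orders $2,3,\dots,\infty$. They compare the source with an erasure channel through an inequality of Samorodnitsky \cite{sam}, which has since been extended to real orders $\alpha\ge2$ \cite{aho}. These explicit results do not cover $1<\alpha<2$. Erasure comparisons for a different quantity, the Arimoto entropy of a codeword, are given in \cite{hkmu}.

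We prove that for all $\alpha\in[1,\infty]$ and all $\cA\subset[N]$,
\begin{equation}\label{main}
\Delta_\alpha(U^{\cA}|Y^{1:N})\le\sum_{i\in\cA}d_\alpha(i).
\end{equation}
We also prove that $d_\alpha(i)$ is nondecreasing on $[1,\infty]$, so each sub-channel has one critical order. Sorting the outputs by this order, which depends on the source, meets (\ref{converse}) asymptotically for all $\alpha\ge1$ simultaneously. Finally, we show that (\ref{main}) is not a general property of linear functions of independent bits when $1<\alpha<2$.

\section{Extraction of R\'enyi Entropy}

Unless stated otherwise, $1<\alpha<\infty$.

\subsection{Extraction by a Basic Polar Transformation}

The \emph{bias} of $X$ given $y$ is $\theta(y)=\E[(-1)^X|Y=y]$. The \emph{profile} $\mu$ of the source is the law of $\pm\theta(Y)$ with an independent fair sign. Every finitely supported symmetric law on $[-1,1]$ is a profile. The \emph{signed bias} $(-1)^X\theta(Y)$ has law $(1+\theta)\mu(d\theta)$.

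For a binary matrix $M$ with $k$ independent rows, let
\[
Z_M(\theta_1,\dots,\theta_N)=2^k\sum_{x\in\ker M}\prod_j\frac{1+(-1)^{x_j}\theta_j}{2}.
\]
This function is nonnegative on $[-1,1]^N$ and affine in each variable. Its value at the signed biases of $(x,y)$ is $2^k$ times the conditional probability of the output $Mx$. Therefore $\Phi_\mu(M)\triangleq2^{s\Delta_\alpha(MX^{1:N}|Y^{1:N})}$ satisfies
\begin{equation}\label{phi}
\Phi_\mu(M)=\E_{\mu^N}\Big[Z_M^s\prod_j(1+\theta_j)\Big]=\E_{\mu^N}[Z_M^\alpha].
\end{equation}
The first expression averages over the actual output, and the second over a uniform one.

For two biases $\theta_1,\theta_2$, write
\[
r=\theta_1\theta_2,\qquad t=\frac{\theta_1+\theta_2}{1+\theta_1\theta_2}.
\]
Let $\mu^-$ be the law of $r$ under $\mu\otimes\mu$. Let $\mu^+$ be the law of $t$ under the probability measure proportional to $(1+r)^\alpha\,\mu\otimes\mu$. Note that $\mu^+$ depends on $\alpha$.

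Apply the basic transformation to each pair of bits:
\[
S_j=X^{2j-1}\oplus X^{2j},\qquad T_j=X^{2j},\qquad j\in[N/2].
\]

\begin{lemma}\label{lem:step}
Let $M_1,M_2$ have independent rows, and let $M$ be the map $X^{1:N}\mapsto(M_1S,M_2T)$. Then
\[
\Phi_\mu(M)\le\Phi_{\mu^-}(M_1)\,\Phi_{\mu^+}(M_2).
\]
Equality holds if $M_1$ is invertible or $M_2$ has no rows.
\end{lemma}

The proof uses the following case of the FKG inequality. Its one-variable version is Chebyshev's inequality for similarly ordered functions.

\begin{proposition}[\cite{fkg}]\label{fkg}
Let $(u,v)$ be a finitely supported real random pair with density $J>0$ with respect to a product measure. Suppose that $J(u,v)J(u',v')\ge J(u,v')J(u',v)$ whenever $u\le u'$ and $v\le v'$. Then any two coordinatewise nondecreasing functions of $(u,v)$ have nonnegative covariance.
\end{proposition}

We also need a form of convexity that is preserved by both polar operations. Put $\phi(x)=\frac12[(1+x)^\alpha+(1-x)^\alpha]$. Differentiation gives
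\begin{equation}\label{logder}
\frac{\phi'(x)}{\phi(x)}=\frac{\alpha\tanh(s\artanh x)}{1+x\tanh(s\artanh x)},
\end{equation}
so $x\phi'(x)/\phi(x)$ is nondecreasing on $[0,1)$.

A \emph{weight} is a finite nonempty sum $\omega(\theta)=\sum_\eta a_\eta\phi(\eta\theta)$ with $a_\eta>0$ and $0\le\eta<1$. For a weight $\omega$ and a smooth even function $f$ on $(-1,1)$, set
\[
w(u)=\cosh^\alpha(u)\,\omega(\tanh u),\qquad F(u)=f(\tanh u),
\]
and call $V=w''/w$ the \emph{potential} of $w$. By the identity
\begin{equation}\label{cosh}
\cosh(u+v)=\cosh u\cosh v\,(1+\tanh u\tanh v),
\end{equation}
the possible $w$ are the finite positive combinations of the functions $\cosh^\alpha(u+v)+\cosh^\alpha(u-v)$.

We call $(\omega,f)$, or equally $(w,F)$, \emph{admissible} if $(w^2F')'\ge0$. An equivalent condition is
\begin{equation}\label{adm}
(wF)''\ge VwF.
\end{equation}
Since $F'(0)=0$, admissibility makes $F$ nondecreasing in $|u|$.

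\begin{lemma}\label{lem:adm}
(a) If $g$ is smooth, even and convex on $(-1,1)$, then $(\omega,f)=(1,g)$ is admissible. For every weight, $(w,V)$ is admissible.

In the remaining parts, let $(\omega,f)$ be admissible and let all random variables be finitely supported.

(b) For a symmetric random $v$, the pair $\tilde w(u)=\E\,w(u+v)$, $\tilde F(u)=\E(wF)(u+v)/\tilde w(u)$ is admissible.

(c) For a random $\rho\in[0,1)$, the pair $\tilde\omega(\theta)=\E\,\omega(\rho\theta)$, $\tilde f(\theta)=\E(\omega f)(\rho\theta)/\tilde\omega(\theta)$ is admissible.

(d) Let $\mu$ be a profile on $(-1,1)$, and give $(\theta_1,\theta_2)$ the law proportional to $(1+r)^\alpha\omega(t)\,\mu\otimes\mu$. Let $R$ be a nondecreasing function of $r$ whose conditional mean given $(|\theta_1|,|\theta_2|)$ is nondecreasing in both arguments. Then $\Cov(R,f(t))\ge0$.
\end{lemma}

\begin{proof}
(a) For $\omega=1$ we have $w^2F'=\cosh^{2s}(u)\,g'(\tanh u)$, which is odd and nondecreasing. The potential $\alpha+\alpha s\tanh^2u$ of $\cosh^\alpha$ is one such $F$. For any $w$,
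\[
(w^2V')'=ww''''-(w'')^2.
\]
Hence the matrix $\left(\begin{smallmatrix}w&w''\\w''&w''''\end{smallmatrix}\right)$ is positive semidefinite for $w=\cosh^\alpha$. This passes to translates and positive combinations, which proves the second claim.

(b) We first note a mixing rule. Suppose that pairs $(w_j,F_j)$ with a random index $j$ satisfy (\ref{adm}), and that for each $u$ the values $V_j(u)$ and $F_j(u)$ are similarly ordered in $j$. Chebyshev's inequality gives
\begin{equation}\label{mix}
(\E\,w_jF_j)''\ge\E[w_jV_jF_j]\ge\frac{\E[w_j'']}{\E[w_j]}\,\E[w_jF_j].
\end{equation}
Thus the mixture satisfies (\ref{adm}). This applies to the translates in (b), because $V$ and $F$ are both nondecreasing in $|u+v|$.

For later use, define
\begin{align*}
J(u,v)&=w(u+v)+w(u-v),\\
\bar F(u,v)&=[(wF)(u+v)+(wF)(u-v)]/J(u,v),
\end{align*}
and define $\bar V$ in the same way from $V$. These functions are symmetric in $u,v$. By (a) and (b), $\bar F$ and $\bar V$ are nondecreasing in each of $u,v\ge0$. Also, $\bar V(\cdot,v)$ is the potential of $J(\cdot,v)$.

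(c) Clearly $\tilde\omega$ is a weight. Admissibility means that
\[
q(\theta)=(1-\theta^2)^{-s}\omega(\theta)^2f'(\theta)
\]
is nondecreasing on $[0,1)$. A constant $\rho$ replaces $q(\theta)$ by $\rho\big(\frac{1-\rho^2\theta^2}{1-\theta^2}\big)^sq(\rho\theta)$. This is a product of nonnegative nondecreasing functions, which settles constant $\rho$.

For random $\rho$ we use (\ref{mix}). Fix $\theta=\tanh u\ge0$. As $f(\rho\theta)$ is nondecreasing in $\rho$, it suffices to show the same for the potential of $\cosh^\alpha(u)\,\omega(\rho\tanh u)$. This potential is the mean of $\bar V_0(u,\artanh(\rho\eta))$, where $\bar V_0$ is $\bar V$ for $w=\cosh^\alpha$ and $\eta$ has law proportional to $a_\eta\phi(\rho\eta\theta)$. The averaged function is nondecreasing in $\rho$ and $\eta$. For $\rho'\ge\rho$, the ratio $\phi(\rho'\eta\theta)/\phi(\rho\eta\theta)$ is nondecreasing in $\eta$ by (\ref{logder}). So the law of $\eta$ increases stochastically with $\rho$, and the claim follows.

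(d) Write $\theta_1=\sigma_1\tanh u$ and $\theta_2=\sigma_2\tanh v$, where $u,v\ge0$ and the signs are independent and fair under $\mu\otimes\mu$. Let $\sigma=\sigma_1\sigma_2$. By (\ref{cosh}),
\[
(1+r)^\alpha\omega(t)=\frac{w(u+\sigma v)}{(\cosh u\cosh v)^\alpha},\quad f(t)=F(u+\sigma v).
\]
We split the covariance by conditioning on $(u,v)$, as Ar{\i}kan does for the varentropy in \cite{varentropy}. Given $(u,v)$, both $R$ and $f(t)$ are nondecreasing in $\sigma$, so their conditional covariance is nonnegative. Their conditional means, the second of which is $\bar F$, are nondecreasing in $u$ and $v$.

It remains to check that $J$ satisfies the hypothesis of Proposition~\ref{fkg}. Let $J_i=J(\cdot,v_i)$ with $0\le v_1\le v_2$. The function $J_2'J_1-J_2J_1'$ vanishes at $u=0$ and has derivative
\[
J_1J_2\,[\bar V(u,v_2)-\bar V(u,v_1)]\ge0.
\]
Hence $J_2/J_1$ is nondecreasing for $u\ge0$, as required.
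\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
(I) We first treat one pair. Let $g$ be even, convex and continuous on $[-1,1]$, and smooth in the interior. We claim that under $\mu\otimes\mu$, for every $\eta\in[-1,1]$,
\begin{multline}\label{two}
\E[(1+r)(1+\eta r)^sg(t)]\\ \le\E[(1+r)(1+\eta r)^s]\int g\,d\mu^+ .
\end{multline}
Equality holds at $\eta=1$ by definition. By continuity we may assume that $\mu$ is supported in $(-1,1)$. Then (\ref{two}) is Lemma~\ref{lem:adm}(d) for $(\omega,f)=(1,g)$ and the nondecreasing function
\[
R=-\Big(\frac{1+\eta r}{1+r}\Big)^s .
\]
To check the condition on its conditional mean, write $R=-\psi(\ell)$ with
\[
\ell=\Big(\frac{1-r}{1+r}\Big)^\alpha,\qquad
\psi(\ell)=\Big(\frac{1+\eta}2+\frac{1-\eta}2\,\ell^{1/\alpha}\Big)^s .
\]
For $a,b\ge0$, the function $(a+b\ell^{1/\alpha})^\alpha$ has the nonincreasing derivative $b(a\ell^{-1/\alpha}+b)^s$. Thus $\psi$, being a power $s/\alpha<1$ of such a function, is concave. Given $(|\theta_1|,|\theta_2|)$, the two signs of $r$ have probabilities proportional to $(1\pm|r|)^\alpha$. So $\ell$ has mean 1 and takes two values, which move away from 1 as $|r|$ grows. The conditional mean of $\psi(\ell)$ is the height at 1 of the chord between them, and is therefore nonincreasing in $|r|$. This proves (\ref{two}).

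(II) Let $r_j,t_j$ be formed from the signed biases of the $j$th pair of source bits. Given $Y^{1:N}$, the bits $S_j$ are independent with signed biases $r_j$. Given $(Y^{1:N},S)$, the bits $T_j$ are independent with signed biases $t_j$. Let $G(t)$ be the mean of $Z_{M_2}(\pm t_1,\dots,\pm t_{N/2})^\alpha$ over all signs. Then $\frac1s\log G(t)$ is the divergence of $M_2T$ from uniform at the given value of $(Y^{1:N},S)$.

The law of $M_2T$ given $(Y^{1:N},M_1S)$ is an average of its laws given $(Y^{1:N},S)$. Convexity of $P\mapsto\sum P^\alpha$ therefore gives
\begin{equation}\label{jensen}
\Phi_\mu(M)\le\E[Z_{M_1}(r)^s\,G(t)].
\end{equation}
Here the pairs are independent with density $(1+\theta_1)(1+\theta_2)$ relative to $\mu\otimes\mu$. Negating both biases of a pair leaves the integrand unchanged, so this density can be replaced by $1+\theta_1\theta_2$.

(III) Fix all pairs except the $j$th. Then $Z_{M_1}=a(1+\eta r_j)$ with $a\ge0$ and $|\eta|\le1$. As a function of $t_j$, $G$ is a nonnegative combination of functions $\phi(\eta't_j)$ with $|\eta'|\le1$. By (\ref{two}), replacing $G$ by its $\mu^+$-average over $t_j$ cannot decrease the right side of (\ref{jensen}). The averaged function has the same form in the other variables, so we can repeat this for every $j$. By (\ref{phi}), the result is $\Phi_{\mu^-}(M_1)\Phi_{\mu^+}(M_2)$.

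If $M_1$ is invertible, then (\ref{jensen}) is an equality and $Z_{M_1}=\prod_j(1+r_j)$, so $\eta=1$ at every step. If $M_2$ has no rows, then $G=1$.
\end{proof}

\subsection{Recursive Polar Transformation}

Identify $i\in[N]$ with the word $b\in\{-,+\}^n$ given by the binary expansion of $i-1$, most significant digit first, with $-$ for 0. Let $\mu^b$ result from applying these operations to $\mu$ from left to right. Put
\[
D_\alpha(\mu)=\frac1s\log\int\phi\,d\mu\in[0,1].
\]

\begin{theorem}\label{thm:chain}
For every binary source with finite side information, every $\alpha\in[1,\infty]$ and every $\cA\subset[N]$, inequality (\ref{main}) holds. For $1<\alpha<\infty$ we also have $d_\alpha(i)=D_\alpha(\mu^b)$ and
\begin{equation}\label{mainJA}
H_\alpha(U^{\cA}|Y^{1:N})\ge\sum_{i\in\cA}H_\alpha(U^i|Y^{1:N}U^{1:i-1}).
\end{equation}
\end{theorem}

\begin{proof}
We have $U^{1:N}=(S\mathbf G_{N/2},T\mathbf G_{N/2})$. Lemma~\ref{lem:step} and induction on $n$, for all profiles together, give
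\[
\Delta_\alpha(U^{\cA}|Y^{1:N})\le\sum_{b\in\cA}D_\alpha(\mu^b).
\]
An initial segment of $[N]$ either contains the first half or misses the second. So the induction gives equality for initial segments, and $d_\alpha(i)=D_\alpha(\mu^b)$. This proves (\ref{main}), with the orders 1 and $\infty$ following by limits. Applying it with $P_Y$ replaced by the law proportional to $P_Y^\alpha$ gives (\ref{mainJA}).
\end{proof}

We next compare different orders, keeping $P_Y$ fixed. By (\ref{zll}), the result applies directly to the entropies of \cite{zll} when $Y$ is uniform.

\begin{theorem}\label{thm:mono}
For every binary source with finite side information and every $i\in[N]$, the deficit $d_\alpha(i)$ is nondecreasing in $\alpha\in[1,\infty]$.
\end{theorem}

\begin{proof}
By continuity, assume that $\mu$ is supported in $(-1,1)$ and that the orders lie in $(1,\infty)$. Put independent biases of law $\mu$ on the leaves of a complete binary tree of height $n$. A node at height $j$ computes $r$ from its children if $b_j=-$, and $t$ if $b_j=+$. Let
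\[
W=\prod_{\text{plus nodes }o}(1+r_o),
\]
where $r_o$ is the product of the values of the children of $o$. By induction, $\mu^b=\mu^b_\alpha$ is the law of the root value $\theta_*$ after tilting by $W^\alpha$. For a fixed smooth even convex $g$, it follows that
\begin{equation}\label{deriv}
\frac d{d\alpha}\int g\,d\mu_\alpha^b=\sum_{\text{plus nodes }o}\Cov\big(\ln(1+r_o),g(\theta_*)\big)
\end{equation}
under the tilted law. We show that every term is nonnegative.

Set the value of a node $o$ to $\theta$, and average over the leaves outside its subtree. Let $\omega_o(\theta)$ be the mean of the product of the factors of $W^\alpha$ outside that subtree. Let $(\omega_of_o)(\theta)$ be the same mean with the extra factor $g(\theta_*)$. At the root, this pair is $(1,g)$.

When we pass from a node to a child, the subtree of the other child contributes a value $\theta'$ with a symmetric law. Up to a common constant, a minus node transforms both $\omega$ and $\omega f$ by $h\mapsto\E\,h(|\theta'|\theta)$. This is Lemma~\ref{lem:adm}(c). A plus node transforms them by
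\[
h\mapsto\E\Big[(1+\theta\theta')^\alpha h\Big(\frac{\theta+\theta'}{1+\theta\theta'}\Big)\Big].
\]
By (\ref{cosh}), this is Lemma~\ref{lem:adm}(b), with the law of $v=\artanh\theta'$ tilted by $\cosh^{-\alpha}v$. Hence every $(\omega_o,f_o)$ is admissible.

The children of a plus node $o$ have the joint law of Lemma~\ref{lem:adm}(d) with weight $\omega_o$. Given the children, $g(\theta_*)$ has mean $f_o(t)$. In the notation of that proof, $R=\ln(1+r)$ has conditional mean
\begin{equation}\label{meanlog}
p\ln(1+x)+(1-p)\ln(1-x),
\end{equation}
where $x=\tanh u\tanh v$ and $p/(1-p)=w(u+v)/w(u-v)$. The function $w$ is even, and it is log-convex as a sum of log-convex functions. Thus $p$, like $x$, is nondecreasing in $u,v\ge0$. Since $\omega_o$ is even and convex,
\[
\frac p{1-p}\ge\Big(\frac{1+x}{1-x}\Big)^\alpha\ge\frac{1+x}{1-x}.
\]
The partial derivatives of (\ref{meanlog}) in $p$ and in $x$ are therefore nonnegative. Lemma~\ref{lem:adm}(d) now shows that (\ref{deriv}) is nonnegative.

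For $\alpha\le\alpha'$, take $g$ to be the function $\phi$ of order $\alpha$. We obtain
\[
D_\alpha(\mu_\alpha^b)\le D_\alpha(\mu_{\alpha'}^b)\le D_{\alpha'}(\mu_{\alpha'}^b).
\]
The last step holds because $2^{D_\alpha(\mu)}$ is the power mean of order $s$ of $1+\theta$ under $(1+\theta)\mu(d\theta)$.
\end{proof}

\subsection{Polarization Rate and Construction}

Sharp one-step bounds at each order are given in \cite{hirche}. We need bounds whose constants do not depend on the order, and obtain them by a similar double use of Jensen's inequality.

\begin{lemma}\label{lem:rate}
Write $D=D_\alpha(\mu)$ and $D^\pm=D_\alpha(\mu^\pm)$. Then $D^-+D^+=2D$. There are absolute constants $0<c_0\le1\le C_0$ such that
\[
D^-\le D-c_0D(1-D),\qquad D^-\le C_0D^2 .
\]
\end{lemma}

\begin{proof}
The identity is the equality case of Lemma~\ref{lem:step} for $N=2$. Let $\delta(x)=\frac1s\log\phi(x)$, which increases from 0 to 1 on $[0,1]$. Jensen's inequality gives
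\begin{equation}\label{slope}
\E_\mu2^{s\kappa\delta(|\theta|)}\le2^{s\kappa D}\qquad(0\le\kappa\le1).
\end{equation}
By (\ref{logder}), $h/2\le\delta'\le h$, where $h(x)=\frac{\alpha}{s\ln2}\tanh(s\artanh x)$.

(I) There is an absolute $c_1>0$ with
\begin{equation}\label{scalar}
\delta(x)-\delta(x^2)\ge c_1\delta(x)(1-\delta(x)).
\end{equation}
For $x\le1/2$, the left side is at least $\delta(x)/4$, because $h$ increases. For $1/2\le x<1$, the ratio $h/\artanh$ is nonincreasing, so
\[
\frac{\delta(x)-\delta(x^2)}{1-\delta(x)}\ge\frac{\int_{x^2}^x\artanh y\,dy}{2\int_x^1\artanh y\,dy}.
\]
The right side is positive and continuous, and tends to $1/2$ as $x\to1$. This proves (\ref{scalar}).

Let $x\ge y$, $a=\delta(x)$, $a'=\delta(y)$ and $\gamma=(a+a')/2-\delta(xy)$. From $\delta(xy)\le a'$ we get $a-a'\le2\gamma$. From $\delta(xy)\le\delta(x^2)$ and (\ref{scalar}) we then get $c_1a(1-a)\le2\gamma$. Hence
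\[
a+a'-2aa'\le2a(1-a)+(a-a')\le(4/c_1+2)\gamma.
\]
With $c_0=c_1/(2+c_1)$, this reads
\[
\delta(xy)\le(1-c_0)\frac{a+a'}2+c_0aa'.
\]
The right side is symmetric, and affine in each variable with slope in $[0,1]$. Applying (\ref{slope}) twice to $2^{sD^-}=\E\,2^{s\delta(|\theta_1\theta_2|)}$ gives the first bound.

(II) On $[0,1/2]$, $h(x)$ is within absolute factors of $\min(\alpha x,\alpha/s)$. The latter is within a factor 2 of $\min(\alpha x,1)$, as one checks separately for $\alpha\le2$ and $\alpha\ge2$. So $\delta(x)$ is within absolute factors of $e(x)=x\min(\alpha x,1)$ on $[0,1/2]$, and by monotonicity on $[0,1]$. Since $e(xy)\le e(x)e(y)$, we get
\[
\delta(xy)\le\delta(x)\min(1,C_0\delta(y)).
\]
If $C_0D\le1$, two uses of (\ref{slope}) give $D^-\le C_0D^2$. Otherwise $D^-\le D\le C_0D^2$.
\end{proof}

We can now say which outputs to keep.

\begin{theorem}\label{thm:extract}
For each $0<\beta<1/2$ there are $c,C>0$, depending only on $\beta$, with the following property. For every binary source with finite side information and every $N=2^n$, there is a permutation $\pi$ of $[N]$ such that
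\[
\Delta_\alpha\big(U^{\pi(1)},\dots,U^{\pi(k)}\,\big|\,Y^{1:N}\big)\le2^{-N^\beta}
\]
for all $\alpha\in[1,\infty]$ and all $k\le N\bar H_\alpha(X|Y)-CN^{1-c}$.

For a fixed source, such a $\pi$ can be found with polynomially many real operations in $N$ (arithmetic, comparison, $\exp$ and $\ln$). Given $\pi$, extraction takes $O(N\log N)$ operations.
\end{theorem}

\begin{proof}
Let $\cA_\alpha=\{i:d_\alpha(i)\le2^{-N^\beta}/N\}$. We bound its size by the two-stage method of \cite{at,gx}. We may assume that $N$ is large, by increasing $C$. Let $D_j$ be the deficit at depth $j$ along a uniformly random word. By Lemma~\ref{lem:rate}, $(D_j)$ is a martingale with $D_0=1-\bar H_\alpha(X|Y)$. The relations of that lemma pass to the limits $\alpha=1,\infty$.

(I) Let $f(z)=\sqrt{z(1-z)}$, so that $f''=-1/(4f^3)$. From $D$, the martingale moves up or down by the same amount, which is at least $\gamma=c_0f(D)^2$. On $[D-\gamma,D+\gamma]$ we have $f^2\le2f(D)^2$. Concavity and Taylor's formula give
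\[
\E f(D_{j+1})\le\lambda\,\E f(D_j),\qquad\lambda=1-c_0^2/23.
\]
Choose $\epsilon>0$ and $\beta'$ with $\beta<\beta'<(1-\epsilon)/2$. Put $m=\lceil\epsilon n\rceil$ and $\tau=\lambda^m$. Markov's inequality gives $P(\tau<D_m<1-\tau)\le\sqrt{2\tau}$ and $P(D_m\ge1-\tau)\le D_0+\tau$. Thus
\begin{equation}\label{rough}
P(D_m\le\tau)\ge\bar H_\alpha(X|Y)-3\sqrt\tau.
\end{equation}

(II) Start from $z_m=2\tau$. Let $z_{j+1}=C_0z_j^2$ at a minus step and $z_{j+1}=2z_j$ at a plus step. If $D_m\le2\tau$, then $D_n\le z_n$. Call a suffix of length $n-m$ \emph{good} if $z_n\le2^{-N^\beta}/N$.

Until $z_j$ exceeds $\sqrt\tau$, the process $\sqrt{z_j}$ is a supermartingale, because $\sqrt2+\sqrt{C_0z_j}\le2$. So $z_j$ ever exceeds $\sqrt\tau$ with probability at most $\sqrt2\,\tau^{1/4}$. Outside this event, $-\log z_j\ge\frac m2\log(1/\lambda)$ for all $j$. A plus step then multiplies $-\log z_j$ by $1-O(1/n)$, and a minus step multiplies it by $2(1-O(1/n))$. The product of the factors $1-O(1/n)$ is at least a positive constant.

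By Hoeffding's inequality, all but a polynomially small fraction of the suffixes have at least $\beta'n$ minus steps. Hence all but a polynomially small fraction are good. With (\ref{rough}), this gives
\begin{equation}\label{size}
|\cA_\alpha|\ge N\bar H_\alpha(X|Y)-CN^{1-c},
\end{equation}
where $c\in(0,1)$ and $C$ depend only on $\beta$.

By Theorem~\ref{thm:mono}, the sets $\cA_\alpha$ decrease with $\alpha$. Choose $\pi$ so that each of them is an initial segment. Theorem~\ref{thm:chain} now gives the leakage bound.

(III) For the construction we quantize the profiles, in the spirit of \cite{tv,gx}. Consider an order $\alpha\ge N/(N-1)$, so that $\alpha/s\le N$. After each operation, round $\artanh\theta$ toward zero to a multiple of $\xi=N^{-4}$, leaving $\theta=\pm1$ unchanged. For a fixed source, all finite values of $\artanh\theta$ are $O(N)$. Each rounded profile thus has $O(N^5)$ atoms.

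To bound the error, use the tree in the proof of Theorem~\ref{thm:mono}, and give each leaf the pair $(x,y)=(1+\theta,1-\theta)$. Let minus and plus nodes compute, respectively,
\[
\tfrac12(x_1x_2+y_1y_2,\;x_1y_2+y_1x_2),\qquad(x_1x_2,\;y_1y_2).
\]
The root pair is $(x,y)=W\cdot(1+\theta_*,1-\theta_*)$, and the deficit is
\[
\frac1s\log\frac{\E\,x^\alpha}{\E((x+y)/2)^\alpha}.
\]
One rounding changes each entry of a pair by a factor within $e^{\pm2\xi}$. The node operations are bilinear with nonnegative coefficients, and there are fewer than $2N$ nodes. So the root entries change by factors within $e^{\pm4N\xi}$, and the deficit changes by $O(N\xi\alpha/s)=O(N^{-2})$.

For $\alpha=\infty$, we use the order $N^3$ instead. This adds an error $O(N^{-2})$. Indeed, every outcome of positive probability has probability $2^{-O(N)}$, so $0\le\Delta_\infty-\Delta_\alpha=O(N/s)$.

Since $\tau\ge1/N$, for large $N$ we know each $D_m$ to within $\tau/2$. Accept the prefixes whose estimate is at most $3\tau/2$, and append all good suffixes. This yields a set $\hat\cA_\alpha\subset\cA_\alpha$ that also satisfies (\ref{size}). Compute it for $\alpha=N/j$, $j=0,\dots,N-1$. Order the indices by the first $j$ at which they appear, with the remaining indices last.

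Given any $\alpha\ge1$, take the largest such $j$ with $N/j\ge\alpha$. By Theorem~\ref{thm:mono}, all indices listed up to stage $j$ lie in $\cA_\alpha$. The entropy $\bar H_\alpha(X|Y)$ is Lipschitz in $1/\alpha$, since it is smooth on $[1,\infty)$ with derivative $O(\alpha^{-2})$. So the grid costs $O(1)$ indices. For large $N$ this is absorbed by replacing $C$ with $C+1$. The finitely many smaller $N$ do not affect the complexity.
\end{proof}

Define the \emph{critical order} of $i$ as $\alpha_i=\max\{\alpha:i\in\cA_\alpha\}$, with $\alpha_i=0$ if there is no such $\alpha$. Then $\cA_\alpha=\{i:\alpha_i\ge\alpha\}$. Combining (\ref{size}) with $\sum_i(1-d_\alpha(i))=N\bar H_\alpha(X|Y)$ gives the following description of the change of state seen in \cite{zll}.

\begin{corollary}
Uniformly in the source and in $\alpha\in[1,\infty]$, the fraction of indices with $\alpha_i\ge\alpha$ is $\bar H_\alpha(X|Y)+O(N^{-c})$. These outputs have joint leakage at most $2^{-N^\beta}$ at order $\alpha$. The entropies $1-d_\alpha(i)$ of all other indices sum to $O(N^{1-c})$.
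\end{corollary}

For example, take a BSC with uniform input and crossover probability $0.2$. As $N\to\infty$, the first $32\%$, $55\%$, $62\%$ and $72\%$ of the sorted outputs have vanishing leakage at the orders $\infty$, $2$, $3/2$ and $1$, respectively.

Without side information, the leakage of $MX^{1:N}$ equals the divergence from uniform of a random word of $\ker M$ plus the noise $X^{1:N}$. So Theorem~\ref{thm:extract} also gives polar codes that attain the Bernoulli smoothing capacity of \cite{pb} at every order $\alpha\ge1$, including $1<\alpha<2$.

\section{A Discussion on Other Linear Transformations}

One might expect conditioning to reduce $H_\alpha$ whenever all the variables are linear functions of independent bits. At integer orders $\alpha\ge2$ this is true. We may assume that the biases are nonnegative. Then $2^{-sH_\alpha(MX)}$ is the probability that $\alpha$ independent copies of the vector $X$ lie in the subspace $\{Mx_1=\dots=Mx_\alpha\}$. The second Griffiths inequality \cite{ks} gives $P(E_1)P(E_2)\le P(E_1\cap E_2)P(E_1+E_2)$ for subspaces $E_1,E_2$, which is the required statement. Between the orders 1 and 2, however, it is false.

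\begin{theorem}\label{thm:counter}
For every $1<\alpha<2$ there are i.i.d.\ bits and linearly independent linear forms $Q_1,\dots,Q_m,A,B$ in them such that, with $Q=(Q_1,\dots,Q_m)$,
\[
H_\alpha(B|QA)>H_\alpha(B|Q).
\]
Consequently, (\ref{main}) fails for some invertible matrix in place of $\mathbf G_N$, even without side information.
\end{theorem}

\begin{proof}
(I) Take independent bits $X_0,\dots,X_p$ with odds $P(1)/P(0)=\epsilon$ and $E_1,\dots,E_p$ with odds $z<1$. Let
\[
Q_j=X_{j-1}\oplus X_j\oplus E_j,\qquad A=X_0,\qquad B=X_p.
\]
Let $\theta_A,\theta_B,\theta_{A\oplus B}$ be the biases given $Q$. Write $\langle\cdot\rangle$ for the mean under the law proportional to $P_Q^\alpha$, and set
\[
a_0=\langle\theta_A^2\rangle\langle\theta_B^2\rangle,\quad
a_1=\langle\theta_{A\oplus B}^2\rangle,\quad
a_2=\langle\theta_A^2\theta_B^2\rangle .
\]
We first find parameters with $a_1,a_2<a_0$.

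With $\ell_j=z^{1-2q_j}$, we have $P_Q(q)\propto z^{|q|}Z$, where
\[
Z=\sum_x\epsilon^{|x|}\prod_j\ell_j^{\,x_{j-1}\oplus x_j}.
\]
Thus $\langle\cdot\rangle=\E[Z^\alpha\,\cdot\,]/\E[Z^\alpha]$, where under $\E$ the $\ell_j$ are i.i.d.\ with moments
\[
\lambda_k=\E\,\ell_j^k=\frac{z^k+z^{\alpha-k}}{1+z^\alpha}.
\]
Keep this law fixed, and replace the exponent of $Z$ by a variable $\nu$. Since $Z=1+O(\epsilon)$, every Taylor coefficient in $\epsilon$ of $a_0,a_1,a_2$ is a polynomial in $\nu$. It therefore suffices to compute these coefficients for integers $\nu\ge4$.

Expanding $Z^\nu$ gives a chain $\xi_0,\dots,\xi_p\in\mathbb F_2^\nu$ with law proportional to $\prod_j\epsilon^{|\xi_j|}\prod_j\lambda_{|\xi_{j-1}\oplus\xi_j|}$. Let $\chi$ and $\chi'$ be the $\pm1$ parities of the coordinates $\{1,2\}$ and $\{3,4\}$. Then
\begin{align*}
a_1-a_0&=\Cov(\chi(\xi_0),\chi(\xi_p)),\\
a_2-a_0&=\Cov(\chi(\xi_0),\chi'(\xi_p)).
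\end{align*}
Let $\Lambda$ be the diagonal matrix with entries $\epsilon^{|\xi|}$, and let $\Gamma_{\xi\xi'}=\lambda_{|\xi\oplus\xi'|}$. Up to a normalizing factor $1+O(\epsilon)$, the second covariance is the $2\times2$ determinant
\[
\det\big[(1,\chi)^{\top}\Lambda(\Gamma\Lambda)^p(1,\chi')\big].
\]
The first is the same with $\chi$ in place of $\chi'$.

In the Cauchy--Binet expansion, the lowest power of $\epsilon$ comes from choosing a pair $\{0,e_i\}$ at every site, with $e_i$ a unit vector. The corresponding minors of $\Gamma$ form the $\nu\times\nu$ matrix
\[
\Theta=(1-\lambda_2)I+(\lambda_2-\lambda_1^2)\mathbf 1\mathbf 1^\top .
\]
Its eigenvalues are $\kappa_1=1-\lambda_2$ and $\kappa_2=1+(\nu-1)\lambda_2-\nu\lambda_1^2$, and
\[
\Theta^p=\kappa_1^pI+\nu^{-1}(\kappa_2^p-\kappa_1^p)\mathbf 1\mathbf 1^\top.
\]
Each end minor equals $-2$ if $i$ is one of the two coordinates of its parity, and 0 otherwise. Setting $\nu=\alpha$, we obtain
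\begin{align*}
a_1-a_0&=\tfrac8\alpha\big[2\kappa_2^p-(2-\alpha)\kappa_1^p\big]\epsilon^{p+1}+O(\epsilon^{p+2}),\\
a_2-a_0&=\tfrac{16}\alpha\big[\kappa_2^p-\kappa_1^p\big]\epsilon^{p+1}+O(\epsilon^{p+2}).
\end{align*}
As $z\to0$, we have $\lambda_1\to0$ and $\lambda_2\to\infty$, because $1<\alpha<2$. Hence $\kappa_2/\kappa_1\to-s$. Choose an even $p$ with $2s^p<2-\alpha$, then a small $z$, and then a small $\epsilon$. Both differences are now negative.

(II) Take $L$ independent copies. Let $Q$ collect all their checks, and let $A$ and $B$ be the sums of their respective end bits. Biases multiply, so each $a_i$ becomes $a_i^L$. The three biases tend to zero uniformly as $L\to\infty$. Put
\[
\Psi(x,y,v)=\frac14\sum_{\sigma,\sigma'=\pm1}(1+\sigma x+\sigma'y+\sigma\sigma'v)^\alpha .
\]
Then $2^{s(2-H_\alpha(AB|Q))}=\langle\Psi(\theta_A,\theta_B,\theta_{A\oplus B})\rangle$. Similarly, $2^{s(1-H_\alpha(A|Q))}=\langle\phi(\theta_A)\rangle$, and likewise for $B$.

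In each monomial of the Taylor series of $\Psi$, the three exponents have the same parity. Near the origin, therefore,
\[
\Psi=\phi(x)+\phi(y)-1+O(v^2+x^2y^2).
\]
Also $\phi(x)-1\ge c'x^2$ there, for some $c'>0$. It follows that
\[
\langle\Psi\rangle-\langle\phi(\theta_A)\rangle\langle\phi(\theta_B)\rangle
\le O(a_1^L+a_2^L)-c'^2a_0^L,
\]
which is negative for large $L$. This says $H_\alpha(AB|Q)>H_\alpha(A|Q)+H_\alpha(B|Q)$, which is the stated inequality.

(III) A strict inequality survives small changes of the two biases used. Both can be approximated by powers of one bias close to 1. So each bit can be replaced by a sum of fresh i.i.d.\ bits. Finally, complete $(Q,A,B)$, in this order, to an invertible matrix. The outputs $(Q,B)$ violate (\ref{main}), since $H_\alpha(QB)<H_\alpha(Q)+H_\alpha(B|QA)$.
\end{proof}

\section{Concluding Remarks}

For binary sources and orders $\alpha\ge1$, the R\'enyi-polarized sets are nested, and they define extractors of optimal rate that can be constructed efficiently. The proofs use the fact that a binary posterior is described by a single real number, and we do not know a counterpart for larger alphabets. It also remains open which larger kernels satisfy (\ref{main}), and whether an example like that of Theorem~\ref{thm:counter} exists at non-integer orders above 2.

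\end{document}
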